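# THE MINIMAX RISK OF LIPSCHITZ REGRESSION AND CLASSIFICATION FOR GAUSSIAN CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian element $X$ of a separable Hilbert space, with infinitely many positive covariance eigenvalues, and a binary label whose regression function is $\Lambda$-Lipschitz. We assume a mild condition on the eigenvalues, which holds for all subexponential and all geometric decays. We prove that the minimax integrated squared error from $n$ observations is asymptotically equal to $\Lambda^2/T_n$, where $T_n$ is given by an explicit maximum entropy problem. The minimax excess probability of error lies asymptotically between $\sqrt{2/\pi}$ and $1$ times the square root of this quantity. One estimator, which knows neither $\Lambda$ nor the mean and covariance of $X$, attains the exact regression constant, and its plug-in classifier attains the optimal rate. For Brownian motion the risk is about $1.20\,\Lambda^2(\log n)^{-3}$, whereas small ball bounds give the order $(\log n)^{-1}$. For polynomially decaying eigenvalues, no vote with nonnegative weights chosen without the labels attains the optimal rate.

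*Key words and phrases.* Functional classification, Gaussian measure, Lipschitz regression, exact minimax constant, Kolmogorov width.

## 1. Introduction

In binary classification one predicts a label $Y\in\{0,1\}$ from an observation $X$. A classifier $\phi$ has probability of error $L(\phi)=\mathbb P\{\phi(X)\ne Y\}$. If $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, the smallest value $L^*$ is reached by $\phi^*=\mathbf 1_{\{\eta>1/2\}}$, and

$$L(\phi)-L^*=\mathbb E\big[\,|2\eta(X)-1|\,\mathbf 1_{\{\phi(X)\neq\phi^*(X)\}}\big].\tag{1}$$

In particular, thresholding an estimate $\eta_n$ at $1/2$ costs at most $2\mathbb E|\eta_n(X)-\eta(X)|$ [cf. Devroye, Györfi, and Lugosi (1996, Theorem 2.2)].

Suppose that $X$ is a curve, viewed as an element of a Hilbert space. Biau, Bunea, and Wegkamp (2005) showed that $L^*$ can be reached for every distribution by filtering the curve to finitely many coefficients and then taking a nearest neighbor vote. This extends the theorem of Stone (1977). They proposed filtering as a response to the curse of dimensionality, but their result is one of consistency. It leaves open how large the curse is, and whether filtering followed by a vote is the right response. We study these questions for Gaussian curves and Lipschitz regression functions.

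The classical rates for functional data rest on covering numbers or small ball probabilities [cf. Kulkarni and Posner (1995), Ferraty and Vieu (2006), and Biau, Cérou, and Guyader (2010)]. When the covariance eigenvalues are of order $j^{-\alpha}$, the small ball bound on the squared error is of order $(\log n)^{1-\alpha}$. Mas (2012) proves lower bounds of this type for the error at a fixed curve. Meister (2016) obtains optimal logarithmic rates when the law of $X$ is chosen adversarially on a set of given metric entropy.

Closer to our formulation is recent work on learning Lipschitz maps under a fixed input law. Adcock, Griebel, and Maier (2024) embed them in a Gaussian Sobolev space and determine the optimal recovery error on its unit ball. Adcock, Maier, and Parhi (2025) and Liu (2026) study minimax rates for Lipschitz operators, the latter under product measures. Bizeul and Klartag (2025) study polynomial estimators and entropy for Lipschitz functions in high finite dimension.

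Our contribution is an asymptotic equivalent of the minimax risk, which as far as we know is new for every infinite dimensional Gaussian law. Exact constants for quadratic risk are classical for ellipsoids [Pinsker (1980)], including ellipsoids of functions of infinitely many variables [Ingster and Stepanova (2011)]. The Lipschitz ball is not an ellipsoid, and we shall see that it can be far smaller than the Sobolev ellipsoid which contains it.

For eigenvalues $\lambda_j\sim\kappa j^{-\alpha}$, the minimax integrated squared error is equivalent to an explicit constant times $(\log n)^{-\alpha-1}$. This is smaller than the small ball bound by a factor of order $(\log n)^2$. The minimax excess probability of error is of order $(\log n)^{-(\alpha+1)/2}$. Our estimator begins with a filter, so filtering loses nothing. A vote with nonnegative weights chosen without the labels, on the other hand, loses a factor of order at least $\sqrt{\log n}$ in classification.

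Section 2 describes the estimator and states the main results. Section 3 evaluates the risk for Brownian and smoother curves, and Section 4 treats local averaging. The proofs are in Section 5.

## 2. Minimax functional regression and classification

Let $X$ be a Gaussian element of a separable Hilbert space $\mathcal X$, with law $\mu$, mean $x_0$ and covariance operator $\Sigma$. We assume throughout that $\Sigma$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. They are summable. If $\psi_j$ are corresponding orthonormal eigenvectors, the variables $Z_j=\langle X-x_0,\psi_j\rangle/\sqrt{\lambda_j}$ are independent and standard normal.

For $\Lambda>0$, let $\mathcal F_\Lambda$ be the class of $\Lambda$-Lipschitz functions $\eta:\mathcal X\to[0,1]$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and put

$$R_n=\inf_{\eta_n}\sup_{\eta\in\mathcal F_\Lambda}\mathbb E\big(\eta_n(X)-\eta(X)\big)^2,\qquad \Delta_n=\inf_{\phi_n}\sup_{\eta\in\mathcal F_\Lambda}\big(\mathbb EL(\phi_n)-L^*\big).\tag{2}$$

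The infima run over all procedures, which may be randomized and may depend on $\mu$ and $\Lambda$. Limits are taken with $\mu$ and $\Lambda$ fixed.

Let $h(s)$ be the entropy, in natural units, of the geometric distribution on $\{0,1,2,\dots\}$ with *variance* $s$. Define

$$S(T)=\sup\Big\{\sum_jh(s_j):\ s_j\ge0,\ \sum_j\frac{s_j}{\lambda_j}\le T\Big\},\tag{3}$$

and let $T_n$ be the unique solution of

$$T_n\,e^{S(T_n)}=n.\tag{4}$$

Problem (3) has an explicit solution. For $t>0$, define $v_j>0$, $s_j$ and $a_j$ by

$$v_j\tanh v_j=\frac t{\lambda_j},\qquad s_j=\frac1{4\sinh^2v_j},\qquad a_j=\frac{4ts_j}{\lambda_j}=\frac{2v_j}{\sinh 2v_j}\in(0,1),\tag{5}$$

and set

$$D=\sum_ja_j,\qquad T=\sum_j\frac{s_j}{\lambda_j}=\frac D{4t}.\tag{6}$$

By Lemma 8 below, every $T>0$ arises from exactly one $t$, and then $S(T)=\sum_jh(s_j)$. The number $D=D(T)$ is a smoothed count of the eigenvalues above $t$, and serves as an effective dimension. The same definitions apply to a finite sequence $\lambda_1,\dots,\lambda_d$.

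The upper bound rests on a nonasymptotic approximation result. Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, and $|z|_\lambda^2=\sum_{j\le d}\lambda_jz_j^2$.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_d>0$, and let $T$ satisfy $D=D(T)\ge8$. There is a linear subspace $V$ of $L_2(\gamma_d)$ with*
$$\dim V\le2\exp\big(S(T)+D^{2/3}\big)$$
*such that every $f$ which is $1$-Lipschitz for $|\cdot|_\lambda$ satisfies*
$$\inf_{g\in V}\int(f-g)^2\,d\gamma_d\le\frac{1+CD^{-1/3}}T.$$
*Here $C$ is a universal constant.*

To construct the estimator, split the data into the first $\ell=\lfloor n/2\rfloor$ pairs and the remaining $m=n-\ell$ pairs.

- *Filter.* Compute the empirical mean $\bar X$ and covariance $\hat\Sigma$ of $X_1,\dots,X_\ell$. Keep the $d$ eigenpairs $(\hat\lambda_j,\hat\psi_j)$ with $\hat\lambda_j\ge n^{-1/20}$. Let $\tilde\lambda_j$ be the integer multiple of $n^{-2/5}$ in $[\hat\lambda_j+2n^{-2/5},\hat\lambda_j+3n^{-2/5})$, and put
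$$\zeta(x)=\big(\tilde\lambda_j^{-1/2}\langle x-\bar X,\hat\psi_j\rangle\big)_{j\le d}.$$

- *Choose the resolution.* Let $\tilde S$ and $\tilde D$ be the functions attached to $\tilde\lambda_1,\dots,\tilde\lambda_d$, and solve
$$\tilde T\exp\big(\tilde S(\tilde T)+2\tilde D(\tilde T)^{2/3}\big)=n.\tag{7}$$
Let $e_1,\dots,e_N$ be an orthonormal basis of the space given by Lemma 1 for $(\tilde\lambda,\tilde T)$.

- *Project.* Let $\hat\eta_n(x)$ be the point of $[0,1]$ nearest to
$$\frac1m\sum_{i>\ell}Y_i\sum_{k=1}^Ne_k(\zeta(X_i))\,e_k(\zeta(x)),$$
and let $\hat\phi_n=\mathbf 1_{\{\hat\eta_n>1/2\}}$.

If $d=0$ or $\tilde D(\tilde T)<8$, put $\hat\eta_n=1/2$. The vector $\tilde\lambda$ takes countably many values, so Borel versions of the bases can be fixed in advance.

**Theorem 2.** *For every Gaussian law with infinitely many positive eigenvalues, and every $\Lambda>0$,*
$$\sup_{\eta\in\mathcal F_\Lambda}\mathbb E\big(\hat\eta_n(X)-\eta(X)\big)^2\le\frac{\Lambda^2+o(1)}{T_n},\qquad\sup_{\eta\in\mathcal F_\Lambda}\big(\mathbb EL(\hat\phi_n)-L^*\big)\le\frac{2\Lambda+o(1)}{\sqrt{T_n}}.$$

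The procedure uses neither $\mu$ nor $\Lambda$. It is a theoretical construction, and we make no claim about its computational cost or its behavior in small samples.

For the lower bound, let $\mathcal N(t)=\#\{j:\lambda_j\ge t\}$ and assume that

$$\log\mathcal N(t^2)=o\big(\mathcal N(t)\big)\qquad\text{as }t\to0.\tag{8}$$

This holds whenever $\lambda_j^{1/j}\to1$, without any regularity of the sequence. Indeed, in that case $\log(1/t)=o(\mathcal N(t))$, while always $\mathcal N(t^2)\le t^{-2}\sum_j\lambda_j$. It also holds when $\log(1/\lambda_j)$ is of order $j^b$ for some $b>0$, since $\mathcal N(t^2)$ and $\mathcal N(t)$ are then of the same order.

As in Pinsker (1980), the lower bound comes from a Gaussian prior. The next lemma says that when the gradient of a Gaussian field is spread over many directions, its mean square size is essentially a Lipschitz constant. This is where infinite dimension makes an exact answer possible.

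**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $K$ and $D_0$ with the following property. Let $G$ be a centered Gaussian field on $\mathbb R^d$ with covariance $\exp\big(-\frac12\sum_j\sigma_j^2(y_j-y_j')^2\big)$, where $\sum_j\sigma_j^2\le1$ and $\max_j\sigma_j^2\le1/D$ for some $D\ge D_0$. Then there is a random function $F$, measurable with respect to $G$, which is $(1+\varepsilon)$-Lipschitz for the Euclidean norm, is bounded by $K$, and satisfies $\mathbb E(F(y)-G(y))^2\le\varepsilon^2$ for every $y$.*

**Theorem 4.** *For every Gaussian law with infinitely many positive eigenvalues satisfying (8), and every $\Lambda>0$,*
$$\lim_{n\to\infty}T_nR_n=\Lambda^2$$
*and*
$$\sqrt{2/\pi}\;\Lambda\le\liminf_{n\to\infty}\sqrt{T_n}\,\Delta_n\le\limsup_{n\to\infty}\sqrt{T_n}\,\Delta_n\le\Lambda.$$
*Hence $\hat\eta_n$ attains the exact minimax constant, and $\hat\phi_n$ the minimax rate, for all such laws and all $\Lambda$.*

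The two classification constants differ by a factor of about $1.25$. We have not determined the exact one.

The same arguments give the Kolmogorov widths of the Lipschitz ball,
$$\rho_N=\inf_{\dim V\le N}\ \sup_{f\ 1\text{-Lipschitz}}\ \inf_{g\in V}\|f-g\|_{L_2(\mu)},$$
where $V$ runs over linear subspaces of $L_2(\mu)$.

**Theorem 5.** *Under the assumptions of Theorem 4, let $T_N^*$ solve $S(T_N^*)=\log N$. Then $T_N^*\rho_N^2\to1$ as $N\to\infty$.*

## 3. Application: Brownian and smoother curves

For $\alpha>1$, put
$$J_\alpha=\int_0^\infty(v\tanh v)^{1/\alpha}\,\frac v{\sinh^2v}\,dv.$$

**Corollary 6.** *(a) If $\lambda_j\sim\kappa j^{-\alpha}$ with $\kappa>0$ and $\alpha>1$, then*
$$R_n\sim\frac{2(\alpha+1)\,\kappa\,J_\alpha^\alpha\,\Lambda^2}{(\log n)^{\alpha+1}},\qquad D(T_n)\sim\frac{2\log n}{\alpha+1},$$
*and $\Delta_n$ is of exact order $(\log n)^{-(\alpha+1)/2}$.*

*(b) If $\log(1/\lambda_j)\sim cj$ with $c>0$, then $\log(1/R_n)\sim2\sqrt{c\log n}$ and $\log(1/\rho_N^2)\sim2\sqrt{c\log N}$.*

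Brownian motion and the Brownian bridge in $L_2([0,1])$ have $\alpha=2$ and $\kappa=\pi^{-2}$. Numerical integration gives $J_2\approx1.408$, so
$$R_n\sim\frac{6J_2^2}{\pi^2}\,\frac{\Lambda^2}{(\log n)^3},\qquad\frac{6J_2^2}{\pi^2}\approx1.20.$$
By comparison, the mean squared distance from a Brownian path to the nearest of any $n$ curves is at least $(2+o(1))/(\pi^2\log n)$ [Luschgy and Pagès (2004)]. Thus a Lipschitz function of a new path can be predicted with an error far smaller than the distance from that path to the data.

Part (b) shows that passing to the Sobolev ball $\{f:\mathbb E\|\nabla f(X)\|^2\le1\}$ can lose more than a constant. That ball is an ellipsoid whose axes are Hermite polynomials. Its squared $N$-width is the reciprocal of the $(N+1)$-st smallest of the numbers $\sum_jk_j/\lambda_j$, where the $k_j$ are nonnegative integers. Take $\lambda_j=e^{-cj}$ and $d=\lfloor c^{-1}\log T\rfloor$. At least
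$$\prod_{j\le d}\frac{T\lambda_j}d=\exp\Big((1+o(1))\frac{\log^2T}{2c}\Big)$$
of these numbers are at most $T$. The squared Sobolev width is therefore at least $\exp\big(-(\sqrt2+o(1))\sqrt{c\log N}\big)$. For the Lipschitz ball, $\sqrt2$ is replaced by $2$.

## 4. A comparison with local averaging

Consider weights $w_i(x)=w_i(x;X_1,\dots,X_n)\ge0$ which sum to one and do not depend on the labels. The associated vote is
$$\phi_n^w(x)=\mathbf 1_{\{\sum_iw_i(x)Y_i>1/2\}}.$$
This class contains moving window rules, partitioning rules, and the $k$-nearest neighbor rule applied to the whole curve or to $d$ coefficients in any basis. The basis and the parameters may depend on $\mu$, on $n$ and on the unlabeled curves.

**Proposition 7.** *Let $n\ge2$ and $J=\lceil200\log n\rceil$, and suppose that $\Lambda\sqrt{\lambda_J}\le1/6$. For all weights as above,*
$$\sup_{\eta\in\mathcal F_\Lambda}\big(\mathbb EL(\phi_n^w)-L^*\big)\ge\frac{\Lambda\sqrt{\lambda_J}}{720}.$$

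When $\lambda_j\sim\kappa j^{-\alpha}$, the right-hand side is of order $(\log n)^{-\alpha/2}$, which is of order $\sqrt{\log n}\,\Delta_n$. So no choice of $(k,d)$ made without the labels turns the filtered nearest neighbor rule of Biau, Bunea, and Wegkamp (2005) into a rate optimal classifier. The proposition does not cover their final step, which selects $(k,d)$ with validation labels.

## 5. Proofs

The letter $C$ denotes universal constants. We use the Gaussian Poincaré and concentration inequalities in the following form [cf. Bogachev (1998)]. If $\xi$ is a Gaussian element of a separable Hilbert space whose covariance operator has norm at most $\sigma^2$, and $g$ is $1$-Lipschitz, then

$$\operatorname{Var}g(\xi)\le\sigma^2,\qquad\|g(\xi)-\mathbb Eg(\xi)\|_4\le C\sigma.\tag{9}$$

**Lemma 8.** *Let $(\lambda_j)$ be a finite or summable positive sequence.*

*(a) The map $t\mapsto T$ is a continuous decreasing bijection of $(0,\infty)$, and $D$ is continuous and increasing in $T$. Moreover $S(T)=\sum_jh(s_j)$, $S'(T)=2t$, and*
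$$S(T_2)-S(T_1)\ge\tfrac12D(T_2)\,(1-T_1/T_2)\qquad\text{for }T_1<T_2.\tag{10}$$

*(b) If $\lambda_j\ge t$, then $a_j\ge1/3$ and $\lambda_jv_j^2\le2t$. In particular $\mathcal N(t)\le3D$.*

*(c) For an infinite sequence, $D(T)\to\infty$ as $T\to\infty$. Also $T_n\to\infty$ and $T_n=n^{o(1)}$.*

*Proof.* The geometric law with ratio $e^{-2v}$ has variance $s=1/(4\sinh^2v)$, and
$$h(s)=v\coth v-\log(2\sinh v),\qquad\frac{dh}{dv}=-\frac v{\sinh^2v},\qquad\frac{dh}{ds}=2v\tanh v.\tag{11}$$
For $v_j\ge1$, both $a_j$ and $h(s_j)$ are at most $Ce^{-v_j}\le C\lambda_j/t$. Hence the series converge, locally uniformly in $t$. Each $a_j$ decreases with $t$, which gives the first assertions of (a).

By (11), $h$ is concave in $s$, and $h(s')\le h(s_j)+2t(s'-s_j)/\lambda_j$ for all $s'\ge0$. Summing over $j$ gives
$$S(T')\le\sum_jh(s_j)+2t(T'-T)\qquad\text{for all }T'>0.$$
Taking $T'=T$ identifies $S(T)$. The inequality then shows that $S$ is concave with continuous supergradient $2t$, so $S'(T)=2t$. Taking $T=T_2$ and $T'=T_1$ gives (10).

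For (b), $v_j\tanh v_j\le1$ implies $v_j\le1.2$. Hence $a_j\ge2.4/\sinh2.4>1/3$ and $\tanh v_j\ge v_j/2$.

For (c), part (b) gives $D\to\infty$. By (10), $S(2T)-S(T)\to\infty$, so $S(T)/\log T\to\infty$. Now use (4). □

*Proof of Theorem 2.* Put $\epsilon=n^{-2/5}$. Both $\|\bar X-x_0\|^2$ and $\|\hat\Sigma-\Sigma\|^2$ have expectation $O(1/n)$. So, outside an event of probability $O(n^{-1/5})=o(1/T_n)$, both norms are at most $\epsilon$. We condition on values of $X_1,\dots,X_\ell$ for which this holds. All estimates below are uniform in these values and in $\eta\in\mathcal F_\Lambda$.

Weyl's inequality gives $|\hat\lambda_j-\lambda_j|\le\epsilon$. Together with $d\lambda_d\le\sum_j\lambda_j$, this yields
$$d\to\infty,\qquad d=O(n^{1/20}),\qquad\lambda_j\le\tilde\lambda_j\le(1+o(1))\lambda_j\quad\text{uniformly in }j\le d.\tag{12}$$

*The law of the filtered curve.* Let $\Pi$ be the projection onto the span of $\hat\psi_1,\dots,\hat\psi_d$. In this basis, let $A$ be the matrix of $\Pi\Sigma\Pi$, let $B=\operatorname{diag}(\tilde\lambda_j)$, and let $\nu$ be the vector of $\Pi(x_0-\bar X)$. Then $\epsilon I\le B-A\le4\epsilon I$.

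Let $\varrho$ be the density of $\zeta(X)$ with respect to $\gamma_d$. Maximizing the ratio of the densities of $N(\nu,A)$ and $N(0,B)$, we find
$$\sup\varrho=\Big(\frac{\det B}{\det A}\Big)^{1/2}e^{\nu^\top(B-A)^{-1}\nu/2}\le(1-4n^{-7/20})^{-d/2}e^{\epsilon/2}=:1+\xi,$$
where $\xi=O(n^{-3/10})$. In particular $\int(\varrho-1)^2d\gamma_d\le\xi$.

*The filtered regression function.* Write $X=\mathbb E[X\mid\Pi X]+X^\perp$, where $X^\perp$ is Gaussian and independent of $\Pi X$. The first term is an affine function of $\Pi X$ with linear part $I+(I-\Pi)\Sigma\Pi A^{-1}$. Since $(I-\Pi)\hat\Sigma\Pi=0$, this linear part has norm at most $1+2\epsilon n^{1/20}$ for large $n$. Therefore $f(z)=\mathbb E[Y\mid\zeta(X)=z]$ is $(\Lambda+o(1))$-Lipschitz for $|\cdot|_{\tilde\lambda}$.

The covariance of $X^\perp$ is at most $(I-\Pi)\Sigma(I-\Pi)$, whose norm is at most $2n^{-1/20}$. By (9),
$$\mathbb E\big(\eta(X)-f(\zeta(X))\big)^2\le2\Lambda^2n^{-1/20}.$$

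*The resolution.* Write $\tilde D=\tilde D(\tilde T)$, and let $\tilde t$ be the parameter corresponding to $\tilde T$. If $\tilde t\ge t_0>0$, then (12) bounds $\tilde S(\tilde T)$ and $\tilde D$ by the values of $S$ and $D$ for the sequence $(\lambda_j)$ at the parameter $t_0/2$. Then $\tilde T$ is bounded too, which contradicts (7) for large $n$. Hence $\tilde t\to0$. By Lemma 8(b), $3\tilde D\ge\min(d,\mathcal N(\tilde t))\to\infty$.

Fix $\delta\in(0,1)$. For large $n$, (3), (12) and (10) give
$$S\big((1+\delta)^2\tilde T\big)\ge\tilde S\big((1+\delta)\tilde T\big)\ge\tilde S(\tilde T)+\delta\tilde D/4\ge\tilde S(\tilde T)+2\tilde D^{2/3}.$$
Comparing (4) with (7), we get $T_n\le(1+\delta)^2\tilde T$. Thus $1/\tilde T\le(1+o(1))/T_n$. Moreover, by Lemma 1 and (7),
$$N/m\le4e^{-\tilde D^{2/3}}/\tilde T=o(1/T_n).$$

*The risk.* Before truncation to $[0,1]$, the estimator, as a function of $z$, has as its mean the projection of $f\varrho$ onto $V$. Its variance, integrated against $\gamma_d$, is at most $(1+\xi)N/m$. Since $0\le f\le1$, Pythagoras' theorem gives
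$$\mathbb E\big(\hat\eta_n(X)-\eta(X)\big)^2\le2\Lambda^2n^{-1/20}+(1+\xi)\Big[\inf_{g\in V}\int(f-g)^2d\gamma_d+\xi+(1+\xi)\frac Nm\Big].$$
By Lemma 1 and Lemma 8(c), the right-hand side is at most $(\Lambda^2+o(1))/T_n$. The bound for $\hat\phi_n$ follows from the remark after (1) and the Cauchy–Schwarz inequality. □

*Proof of Lemma 1.* Norms are taken with respect to $\gamma_d$. Put $S=S(T)$, $\delta=D^{-1/3}\le1/2$, and
$$\mathcal E(g)=\sum_j\lambda_j^{-1}\int(\partial_jg)^2\,d\gamma_d.$$
A function $f$ which is $1$-Lipschitz for $|\cdot|_\lambda$ has $\mathcal E(f)\le1$. We first subtract a rough approximation of $f$, and then approximate the remainder by eigenfunctions of a Schrödinger operator.

*Step 1: a histogram.* For every integer $M\ge1$ there is a map $q_M:\mathbb R\to\mathbb R$ with at most $M$ values such that $\|Z-q_M(Z)\|_4\le C/M$ for standard normal $Z$ [Graf and Luschgy (2000, Theorem 6.2)].

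Let $I=\{j:\lambda_j\ge t\}$, and put $M_j=\lfloor e^{h(s_j)}\rfloor$ for $j\in I$. We have $e^{h(s_j)}\ge(1-e^{-2v_j})^{-1}\ge1/(2v_j)$, so $M_j\ge1/(4v_j)$. By Lemma 8(b), $\lambda_j/M_j^2\le32t$ and $|I|\le3D$.

Let $V_0$ be the space of all functions of $(q_{M_j}(z_j))_{j\in I}$. Its dimension is at most $e^S$. Let $\bar f$ be obtained from $f$ by integrating out the coordinates outside $I$, and let $f_0\in V_0$ be $\bar f$ evaluated at the quantized coordinates. By (9), $\|f-\bar f\|_4^2\le Ct$. Since $\bar f$ is $1$-Lipschitz,
$$\|\bar f-f_0\|_4^2\le\sum_{j\in I}\lambda_j\|z_j-q_{M_j}(z_j)\|_4^2\le CtD.$$
Consequently
$$\|f-f_0\|_4^2\le CtD.\tag{13}$$

*Step 2: smoothing.* Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup of the form $\mathcal E$. Thus $P_\tau g(Z)=\mathbb E[g(Z')\mid Z]$, where the $(Z_j,Z_j')$ are independent standard normal pairs with correlations $e^{-\tau/\lambda_j}$. It is a contraction of $L_4$, and the spectral theorem gives
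$$\mathcal E(f-P_\tau f)\le\mathcal E(f),\qquad\mathcal E(P_\tau g)\le\|g\|_2^2/\tau.$$

The vectors $Z^\pm=(Z\pm Z')/2$ are independent, and $\lambda_j\operatorname{Var}Z_j^-\le\tau/2$. Given $Z^+$, the difference $f(Z)-f(Z')$ is an odd $2$-Lipschitz function of $Z^-$. By (9) and Jensen's inequality, $\|f-P_\tau f\|_4^2\le C\tau$.

Take $\tau=tD/\delta^2$ and
$$r=f-P_\tau f_0=(f-P_\tau f)+P_\tau(f-f_0).$$
The preceding bounds and (13) give
$$\mathcal E(r)\le1+C\delta,\qquad\|r\|_4^2\le CtD/\delta^2.\tag{14}$$

*Step 3: counting eigenvalues.* Let $U(z)=\sum_js_jz_j^2/\lambda_j$, whose mean is $T$. Multiplication by the square root of the Gaussian density is an isometry from $L_2(\gamma_d)$ onto $L_2(\mathbb R^d)$. Since $\frac14+s_j=\frac14\coth^2v_j$, it carries the form $\mathcal E(g)+\int Ug^2d\gamma_d$ to the form of the harmonic oscillator
$$\sum_j\lambda_j^{-1}\Big(-\partial_j^2+\tfrac14\coth^2(v_j)\,z_j^2-\tfrac12\Big).$$
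This operator has compact resolvent and eigenvalues
$$E_k=\sum_j\lambda_j^{-1}\big[(k_j+\tfrac12)\coth v_j-\tfrac12\big],\qquad k\in\{0,1,\dots\}^d.$$
Using (5), (11) and the identity $a_j=v_j(\coth v_j-\tanh v_j)$, we obtain
$$\sum_ke^{-2tE_k}=\prod_j\frac{e^{v_j\tanh v_j}}{2\sinh v_j}=e^{S-D}.$$
Since $4tT=D$, at most $e^{S+\delta D}$ of the $E_k$ are less than or equal to $2(1+\delta)T$.

Now let $W=\big(U-(1+2\delta)T\big)_+$ and $Q(g)=\mathcal E(g)+\int Wg^2d\gamma_d$. We have $0\le U-W\le(1+2\delta)T$. So $Q$ is a nonnegative form which is a bounded perturbation of the previous one, and it has discrete spectrum. Let $V_1$ be the span of its eigenfunctions with eigenvalue at most $T$. By the min–max principle, $\dim V_1\le e^{S+\delta D}$. By (14), $r$ lies in the domain of $Q$, and expansion in eigenfunctions gives
$$\inf_{g\in V_1}\|r-g\|_2^2\le Q(r)/T.\tag{15}$$

*Step 4: the potential is negligible.* We have $4tW=\big(\sum_ja_j(z_j^2-1)-2\delta D\big)_+$. For $0<\theta\le1/4$,
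$$\log\int e^{\theta a_j(z_j^2-1)}d\gamma_d\le\frac{\theta^2a_j^2}{1-2\theta a_j}\le2\theta^2a_j.$$
The inequality $x_+^2\le\theta^{-2}e^{\theta x}$, with $\theta=\delta/2$, then yields $\|4tW\|_2^2\le4\delta^{-2}e^{-\delta^2D/2}$. By (14),
$$\int Wr^2d\gamma_d\le\|W\|_2\|r\|_4^2\le CD^2e^{-D^{1/3}/4}\le C\delta.$$
Hence $Q(r)\le1+C\delta$. By (15), the space $V=P_\tau V_0+V_1$, which does not depend on $f$, has the required properties. □

*Proof of Lemma 3.* Take a version of $G$ with smooth paths, and let $G_K$ be $G$ truncated to $[-K,K]$. Choose $K$ so that $\|G(y)-G_K(y)\|_2\le\varepsilon/2$. Put
$$M=\sup_{|y|\le2K}|\nabla G(y)|=\sup_{|u|\le1,\,|y|\le2K}\Gamma_{u,y},\qquad\Gamma_{u,y}=\langle u,\nabla G(y)\rangle.$$

Let $\omega$ and $\omega'$ be independent with law $N(0,\operatorname{diag}(\sigma_j^2))$, the spectral measure of $G$. Then
$$\begin{aligned}\|\Gamma_{u,y}-\Gamma_{u',y'}\|_2&=\big\|\langle u,\omega\rangle e^{i\langle y,\omega\rangle}-\langle u',\omega\rangle e^{i\langle y',\omega\rangle}\big\|_2\\&\le\|\langle u-u',\omega\rangle\|_2+\sqrt{3/D}\,\|\langle y-y',\omega\rangle\|_2.\end{aligned}$$
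Here we used $|e^{ia}-e^{ib}|\le|a-b|$, the Cauchy–Schwarz inequality, and $\operatorname{Var}\langle u',\omega\rangle\le1/D$. So the increments of $\Gamma$ are dominated in $L_2$ by those of
$$\sqrt{1+\varepsilon}\,\langle u,\omega\rangle+\sqrt{6/(\varepsilon D)}\,\langle y,\omega'\rangle.$$
For centered Gaussian processes, domination of the increments implies domination of the expected suprema. This is the Sudakov–Fernique inequality [Adler and Taylor (2007, Theorem 2.2.3)]. As $\mathbb E|\omega|\le1$, it gives
$$\mathbb EM\le1+\varepsilon/2+2K\sqrt{6/(\varepsilon D)}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}M\le\sup_{u,y}\operatorname{Var}\Gamma_{u,y}\le1/D$. Hence, for $D\ge D_0(\varepsilon)$, we have $\mathbb P\{M>1+\varepsilon\}\le\varepsilon^2/(16K^2)$.

Following McShane (1934), define
$$F(y)=\inf_{y'}\big\{G_K(y')+(1+\varepsilon)|y-y'|\big\}.$$
This function is $(1+\varepsilon)$-Lipschitz, and $-K\le F\le G_K$. Points with $|y'-y|>2K$ cannot bring the infimum below $G_K(y)$. So $F(y)=G_K(y)$ whenever $|\nabla G|\le1+\varepsilon$ on the ball of radius $2K$ around $y$. By stationarity,
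$$\|F(y)-G_K(y)\|_2\le2K\,\mathbb P\{M>1+\varepsilon\}^{1/2}\le\varepsilon/2.\qquad\square$$

The next lemma supplies the prior for Theorems 4 and 5. Its covariance has the same spectrum as the thermal state of the oscillator in Step 3 above, and $S$ is the entropy of that state. This correspondence, familiar from quantum statistical mechanics, is the reason the two bounds meet.

**Lemma 9.** *Assume (8). Fix $\varepsilon\in(0,1)$ and let $K$ be as in Lemma 3. For all large $T$ there are random functions $G$ and $F$ on $\mathcal X$, with $F$ measurable with respect to $G$, such that:*

*(a) $F$ is $(1+\varepsilon)\sqrt T$-Lipschitz and bounded by $K$. For every $x$, $G(x)$ is standard normal and $\mathbb E(F(x)-G(x))^2\le\varepsilon^2$.*

*(b) $G=\sum_k\sqrt{p_k}\,g_ku_k$, with $u_k$ orthonormal in $L_2(\mu)$ and $g_k$ independent standard normal. As $T\to\infty$, uniformly over numbers $c_k\in[0,1]$,*
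$$\sum_kp_kc_k\le o(1)+e^{-S(T)+\varepsilon D(T)/8}\sum_kc_k.\tag{16}$$

*Proof.* Write $S=S(T)$ and $D=D(T)$, and choose $d$ with $\sum_{j\le d}h(s_j)\ge S-1$. Apply Lemma 3 with $\sigma_j^2=a_j/D=s_j/(T\lambda_j)$, and evaluate the two fields at $y(x)=(\sqrt T\langle x-x_0,\psi_j\rangle)_{j\le d}$. This gives (a).

In the standardized coordinates, the covariance of $G$ is $\prod_{j\le d}\exp(-s_j(z_j-z_j')^2/2)$. On $L_2(\gamma_1)$, the kernel $\exp(-s(z-z')^2/2)$ with $s=1/(4\sinh^2v)$ has eigenvalues $(1-e^{-2v})e^{-2vk}$, $k\ge0$ [Rasmussen and Williams (2006, Section 4.3.1), with their $a=1/4$ and $b=s/2$]. So $G$ has an expansion as in (b), in which $(p_k)$ is the law of a vector $\mathbf k$ of independent geometric variables with variances $s_1,\dots,s_d$.

The variable $-\log p_{\mathbf k}$ has mean at least $S-1$. Its variance is at most
$$\sum_j4v_j^2s_j=\sum_j\frac{v_j^2}{\sinh^2v_j}=\sum_ja_jv_j\coth v_j.$$
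We claim that this is $o(D^2)$. Fix $b>0$. The terms with $v_j\le bD$ contribute at most $D(1+bD)$. For large $T$, every other term is at most $e^{-v_j}$. Among these, the terms with $\lambda_j\ge t^2$ contribute at most $\mathcal N(t^2)e^{-bD}$, which tends to zero by (8) and Lemma 8(b). If $\lambda_j<t^2$, then $e^{-v_j}\le v_j^{-2}\le\lambda_j^2/t^2\le\lambda_j$, so the remaining terms have a bounded sum. Since $b$ is arbitrary, the claim follows.

By Chebyshev's inequality, the $p_k$ which exceed $e^{-S+\varepsilon D/8}$ have total mass $o(1)$. This proves (16). □

*Proof of Theorem 4.* Fix $\varepsilon\in(0,1/2)$ and apply Lemma 9 with $T=(1+\varepsilon)T_n$. Write $D=D(T)$. Draw the regression function at random as
$$\eta=\frac12+\beta F,\qquad\beta=\frac\Lambda{(1+\varepsilon)\sqrt T}.$$
For large $n$ it always belongs to $\mathcal F_\Lambda$.

Let $\mathcal A_n$ be the $\sigma$-field generated by the data, and let $\mathcal I$ be the mutual information between $G$ and the data. It is at most the average Kullback–Leibler divergence of the law of the data from their law under $\eta\equiv1/2$. The divergence of a Bernoulli($p$) law from a fair coin is at most $4(p-1/2)^2$. Therefore, by (4) and (10),
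$$\mathcal I\le4n\beta^2K^2\le4\Lambda^2K^2e^{S(T_n)}\le4\Lambda^2K^2e^{S(T)-\varepsilon D/4}.$$

A probability measure on $\mathbb R^N$ with mean $w$ has divergence at least $|w|^2/2$ from $\gamma_N$. This follows from the variational formula for the divergence, applied to the function $\langle w,\cdot\rangle$. Apply this to the posterior law of finitely many $g_k$, and pass to the limit. The numbers $c_k=\mathbb E(\mathbb E[g_k\mid\mathcal A_n])^2\in[0,1]$ then satisfy $\sum_kc_k\le2\mathcal I$. As $X$ is independent of $G$ and the data, (16) gives
$$\mathbb E\big(\mathbb E[G(X)\mid\mathcal A_n,X]\big)^2=\sum_kp_kc_k\le o(1)+8\Lambda^2K^2e^{-\varepsilon D/8}\to0.$$
By Lemma 9(a), the posterior mean $\bar F=\mathbb E[F(X)\mid\mathcal A_n,X]$ satisfies $\|\bar F\|_2\le\varepsilon+o(1)$.

The average risk of any estimator is thus at least
$$\beta^2\big(\mathbb EF(X)^2-\mathbb E\bar F^2\big)\ge\beta^2\big((1-\varepsilon)^2-\varepsilon^2-o(1)\big).$$
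By (1), the average excess error of any classifier is
$$\beta\,\mathbb E\big[|F(X)|-F(X)(2\phi_n(X)-1)\big]\ge\beta\big(\mathbb E|F(X)|-\mathbb E|\bar F|\big)\ge\beta\big(\sqrt{2/\pi}-2\varepsilon-o(1)\big).$$
Independent randomization changes neither bound. Letting $\varepsilon\to0$ proves both lower bounds.

The upper bound on $R_n$ is Theorem 2. For $\Delta_n$, let $b=\Lambda/\sqrt{T_n}$, and predict $1$ when $\hat\eta_n(x)-1/2>b\,\Theta$, where $\Theta$ is independent and uniform on $[-1,1]$. Put $u=\eta(x)-1/2$ and $y=\hat\eta_n(x)-1/2$, and let $w$ be $y/b$ truncated to $[-1,1]$. Averaged over $\Theta$, the excess error at $x$ is $|u|-uw$. If $u\ge0$, then, since $y(1-w)\le bw(1-w)$,
$$u(1-w)\le\frac{(u-y)^2}{2b}+\frac b2(1-w)^2+bw(1-w)\le\frac{(u-y)^2}{2b}+\frac b2.$$
The case $u<0$ is symmetric. By Theorem 2, $\Delta_n\le(1+o(1))\,b$. □

*Proof of Theorem 5.* Fix $\varepsilon\in(0,1)$. For the upper bound, take $T=T_N^*/(1+\varepsilon)$. By (10), $\log N\ge S(T)+\varepsilon D(T)/4$, which exceeds $S(T)+D(T)^{2/3}+\log2$ for large $N$.

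Apply Lemma 1 to $\lambda_1,\dots,\lambda_d$, keeping the parameter $t$ that corresponds to $T$. The truncated values of $T$, $D$ and $S$ increase to the full ones as $d\to\infty$, so the resulting space has dimension at most $N$. By (9), replacing a $1$-Lipschitz $f$ by $\mathbb E[f(X)\mid Z_1,\dots,Z_d]$ adds at most $\lambda_{d+1}$ to the squared error. Letting $d\to\infty$ gives $\rho_N^2\le(1+CD(T)^{-1/3})/T$.

For the lower bound, apply Lemma 9 with $T=(1+\varepsilon)T_N^*$. By (10), $N\le e^{S(T)-\varepsilon D(T)/4}$. Let $\Pi_V$ be the projection onto a subspace of dimension at most $N$, and put $c_k=\|\Pi_Vu_k\|^2$. Then $\sum_kc_k\le N$, so (16) gives $\mathbb E\|\Pi_VG\|^2\to0$, uniformly in $V$. Hence
$$\big(\mathbb E\|F-\Pi_VF\|^2\big)^{1/2}\ge1-\varepsilon-o(1).$$
The function $F/((1+\varepsilon)\sqrt T)$ is $1$-Lipschitz, and letting $\varepsilon\to0$ completes the proof. □

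*Proof of Corollary 6.* Condition (8) holds in both cases. Regard $u=v\tanh v$, $s=1/(4\sinh^2v)$ and $a=4us$ as functions of $v$. Since $v_j\le v$ exactly when $\lambda_j\ge t/u$, Fubini's theorem and (11) give
$$S=\int_0^\infty\mathcal N(t/u)\,\frac v{\sinh^2v}\,dv,\qquad D=\int_0^\infty\mathcal N(t/u)\,(-a'(v))\,dv.$$

In case (a), $\mathcal N(x)\sim(\kappa/x)^{1/\alpha}$ as $x\to0$, and $x^{1/\alpha}\mathcal N(x)$ is bounded. By dominated convergence,
$$S\sim(\kappa/t)^{1/\alpha}J_\alpha,\qquad D\sim(\kappa/t)^{1/\alpha}I_\alpha,\qquad I_\alpha=\int_0^\infty u^{1/\alpha}(-a'(v))\,dv.$$
Since $dh=2u\,ds$, integration by parts gives
$$J_\alpha=2\Big(1+\frac1\alpha\Big)\int_0^\infty s\,u^{1/\alpha}\,du,\qquad I_\alpha=\frac4\alpha\int_0^\infty s\,u^{1/\alpha}\,du.$$
Thus $D\sim2S/(\alpha+1)$. As $\log T=o(S)$, equation (4) gives $S(T_n)\sim\log n$, and the corresponding parameter is $t\sim\kappa(J_\alpha/\log n)^\alpha$. Substitute in $1/T=4t/D$ and apply Theorem 4.

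In case (b), $\mathcal N(x)\sim c^{-1}\log(1/x)$, and $\mathcal N(x)/(1+\log_+(1/x))$ is bounded. Dominated convergence gives $D\sim c^{-1}\log(1/t)\sim c^{-1}\log T$. Since $S'(T)=D/(2T)$, we get $S(T)\sim(\log T)^2/(4c)$. Apply Theorems 4 and 5. □

*Proof of Proposition 7.* Let $\chi$ denote truncation to $[-1,1]$, and let $Z_{ij}$ be the standardized coordinates of $X_i$. Put
$$\epsilon_j=\operatorname{sign}(Z_j)\mathbf 1_{\{|Z_j|\ge1\}},\qquad\xi_j=\sum_iw_i(X)\chi(Z_{ij}).$$
The weights form a probability vector. Conditioning on $X$ and using the maximal inequality for sub-Gaussian variables, we get
$$\sum_{j\le J}\mathbb E\,\epsilon_j\xi_j\le\mathbb E\max_{i\le n}\sum_{j\le J}\epsilon_j\chi(Z_{ij})\le\sqrt{2J\log n}.$$
So $\mathbb E\,\epsilon_j\xi_j\le0.1$ for some $j\le J$.

Let $B=\{|Z_j|\ge1,\ \epsilon_j\xi_j\le1/2\}$. Since $|\xi_j|\le1$ and $\mathbb P\{|Z_j|\ge1\}>0.31$, we have $0.1\ge0.155-\frac32\mathbb P(B)$, so $\mathbb P(B)\ge1/30$. Hence, for some $\sigma\in\{-1,1\}$, the event $B_\sigma=\{\sigma Z_j\ge1,\ \sigma\xi_j\le1/2\}$ has probability at least $1/60$.

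Let $\beta=\Lambda\sqrt{\lambda_J}$ and define $\eta(X)=\frac12+\beta\big(\sigma\chi(Z_j)-\frac12\big)$. This function belongs to $\mathcal F_\Lambda$ and takes values in $[1/4,3/4]$. On $B_\sigma$ we have $2\eta(X)-1=\beta$, while $\sum_iw_i(X)\eta(X_i)\le1/2$.

Condition on all the curves, and let $H=\sum_iw_i(X)(Y_i-\eta(X_i))$. Its summands are independent and centered, with nonpositive fourth cumulants, so $\mathbb EH^4\le3(\mathbb EH^2)^2$. The inequalities of Hölder and Cauchy–Schwarz give
$$\frac{\|H\|_2}{\sqrt3}\le\mathbb E|H|=2\,\mathbb EH_-\le2\|H\|_2\,\mathbb P\{H<0\}^{1/2}.$$
Since $\|H\|_2>0$, it follows that $\mathbb P\{H<0\}\ge1/12$. On $B_\sigma\cap\{H<0\}$ the vote is $0$ and the Bayes decision is $1$. By (1), the excess error is at least $\beta/720$. □
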